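# AN EXACT CRITERION FOR THE MANN ITERATION OF NONEXPANSIVE SEMIGROUPS IN HILBERT SPACES, WITH TIMES BOUNDED AWAY FROM ZERO OR INFINITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=(1-\delta_n)x_n+\delta_nT(r_n)x_n$, $\delta_n\in[0,1]$, for a nonexpansive semigroup with a common fixed point on a closed convex subset of a real Hilbert space. Neither asymptotic regularity nor compactness is assumed. Suppose that the times $r_n$ are bounded, or are bounded away from zero. We prove that the iteration converges weakly to a common fixed point, for every such semigroup and from every starting index and point, if and only if $\sum_n\delta_n(1-\delta_n)\sin^2(\xi r_n/2)=\infty$ for all $\xi\ne0$. Thus plane rotations are the only obstruction. The criterion extends to averaging by probability measures under a corresponding restriction, and to convex combinations of powers of one nonexpansive mapping with no restriction on the weights. We also prove that a given semigroup yields convergence for all $r_n\to\infty$ and all weights with $\sum_n\delta_n(1-\delta_n)=\infty$ exactly when its recurrent points are fixed.

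**Keywords.** Demiclosedness principle; Mann iteration; Nonexpansive semigroup; Split equality problem; Weak convergence.

**2020 Mathematics Subject Classification.** 47H20, 47H09, 47J26.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A *nonexpansive semigroup* on $C$ is a family $\Gamma=\{T(t):t\ge0\}$ of self-mappings of $C$ such that

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) $\|T(t)x-T(t)y\|\le\|x-y\|$ for all $x,y\in C$;

(iii) each orbit $t\mapsto T(t)x$ is continuous.

Its common fixed points form a closed convex set $\mathrm{Fix}(\Gamma)$. The semigroup is *uniformly asymptotically regular* (u.a.r.) if, for each $h>0$, $T(h)T(t)x-T(t)x\to0$ as $t\to\infty$, uniformly on bounded sets; see [2].

The split equality problem of Moudafi [18] asks for points $x$ and $y$ in two given closed convex sets with $A_1x=A_2y$, where $A_1,A_2$ are bounded linear operators. Latif and Eslamian [15] and Bnouhachem [5] considered constraints that include fixed point sets of semigroups. In both algorithms a semigroup enters through a step
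$$x_{n+1}=\alpha_n\vartheta+\beta_nv_n+\delta_nT(r_n)v_n,\qquad r_n\to\infty,$$
and is assumed to be u.a.r. This assumption excludes every semigroup with a nonconstant periodic orbit. Without the anchor $\vartheta$ and the other constraints, the step is the Mann iteration [17]
$$x_{n+1}=(1-\delta_n)x_n+\delta_nT(r_n)x_n,\qquad \delta_n\in[0,1],\quad r_n\geq 0.\tag{1.1}$$
We ask what (1.1) actually needs in order to find a common fixed point.

For one nonexpansive mapping with a fixed point, Reich [20] proved weak convergence under the sharp condition $\sum_n\delta_n(1-\delta_n)=\infty$. For semigroups that are not u.a.r., the results known to us give sufficient conditions only. Atsushiba and Takahashi [4] replaced $T(r_n)$ by asymptotically invariant means. Suzuki treated slowly oscillating times on compact sets [21], and schemes based on two times with irrational ratio [22]. Necessary and sufficient conditions are known for Browder's implicit scheme [1, 16].

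There is an evident obstruction. For the rotation $T(t)x=e^{i\xi t}x$ of $\mathbb C$, step (1.1) multiplies $|x_n|^2$ by $1-4\delta_n(1-\delta_n)\sin^2(\xi r_n/2)$. Convergence for all semigroups and all starting indices therefore requires
$$\sum_{n}\delta_n(1-\delta_n)\sin^2(\xi r_n/2)=\infty\qquad\text{for every }\xi\neq0.\tag{1.2}$$
For linear unitary groups, (1.2) is sufficient by the spectral theorem. For nonlinear semigroups that argument is unavailable, and the averaged mappings in (1.1) need not even commute.

We prove the following results for semigroups with a common fixed point.

- If $\inf_n r_n>0$ or $\sup_n r_n<\infty$, then (1.2) is also sufficient for weak convergence (Corollary 4.1). This covers every monotone sequence of positive times.
- The analogous Fourier criterion holds for averaging by probability measures, under condition (a) or (b) of Section 3 (Theorem 4.2). For powers of a single mapping, no such condition is needed (Corollary 4.2).
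- For (1.1) with arbitrary $r_n\to\infty$ and $\sum_n\delta_n(1-\delta_n)=\infty$, the exact substitute for u.a.r. is that all recurrent points are fixed (Theorem 4.3).

We do not settle whether (1.2) suffices when the times are both arbitrarily small and arbitrarily large.

The proofs use two main tools. The first is a demiclosedness principle for approximately periodic points with varying periods. It complements Browder's principle [7], and is related to the work of Dafermos and Slemrod [11] and Bruck [8] on limit sets. The second is an exact Lyapunov inequality for a moving average of the iteration, which handles small times.

## 2. Preliminaries

We treat continuous and discrete time together. Let $(\mathbb S,\mathbb G,\Xi)$ be either $([0,\infty),\mathbb R,\mathbb R\setminus\{0\})$ or $(\{0,1,2,\dots\},\mathbb Z,(0,2\pi))$.

**Assumption 2.1.** $\Gamma=\{T(t):t\in\mathbb S\}$ is a nonexpansive semigroup on $C$, and $\mathrm{Fix}(\Gamma)\ne\emptyset$.

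This assumption is in force from now on.

**Lemma 2.1.** [19] *Let $\emptyset\neq F\subset H$. If $\lim_n\|a_n-p\|$ exists for each $p\in F$ and all weak cluster points of $\{a_n\}$ lie in $F$, then $\{a_n\}$ converges weakly to a point of $F$.*

**Lemma 2.2.** [13], [6, Chapters III and IV] *Let $\mathbb S=[0,\infty)$. There is a maximal monotone operator $B$, with $\overline{\mathrm{dom}\,B}=C$ and $B^{-1}(0)=\mathrm{Fix}(\Gamma)$, such that the following holds whenever $y^*\in By$. The orbit $y(t)=T(t)y$ is $\|y^*\|$-Lipschitz, $-y'(t)\in By(t)$ almost everywhere, and*
$$\|T(t)x-y\|^2\le\|x-y\|^2+2\int_0^t\langle y^*,y-T(s)x\rangle\,ds\qquad(x\in C,\ t\ge0).\tag{2.1}$$

Let $p\in\mathrm{Fix}(\Gamma)$. We call $w\in C$ *reversible about $p$* if there is a curve $w(\cdot):\mathbb G\to C$ such that $w(0)=w$, $T(h)w(t)=w(t+h)$ for $h\in\mathbb S$, and $\langle w(s)-p,w(t)-p\rangle$ depends only on $s-t$. A point is *reversible* if it is reversible about some common fixed point.

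**Lemma 2.3.** *Let $w$ be reversible about $0$, and let $K$ be the closed convex hull of its curve. There is a strongly continuous orthogonal group $\{U(t):t\in\mathbb G\}$ on the closed span of $K$ such that $U(t)w=w(t)$, and $T(t)=U(t)$ on $K$ for $t\in\mathbb S$. In particular, all points of $K$ are reversible.*

*Proof.* The curve is continuous, and the rule $U(t)w(s)=w(s+t)$ preserves inner products. It therefore defines the group. For $z=w(s)$ and $y\in C$, nonexpansiveness gives
$$\|T(t)y\|^2-2\langle T(t)y,U(t)z\rangle\le\|y\|^2-2\langle y,z\rangle .$$
This inequality is affine and continuous in $z$, so it holds for all $z\in K$. Taking $y=z$ gives $\|T(t)z-U(t)z\|^2\le0$. □

Given Borel probability measures $\mu_n$ on $\mathbb S$ and a bounded continuous function $f$, we write
$$E_nf=\int f\,d\mu_n,\qquad \mathrm{Var}_nf=E_n\|f-E_nf\|^2,\qquad\hat\mu_n(\xi)=\int e^{i\xi s}\,d\mu_n(s).$$
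We also use the following standard facts.

(F1) $E_n\|f-y\|^2=\|E_nf-y\|^2+\mathrm{Var}_nf$, and $\mathrm{Var}_nf=\frac12\iint\|f(s)-f(t)\|^2\,d\mu_n(s)\,d\mu_n(t)$.

(F2) $\|T(b)x-x\|\le\|T(b)y-y\|+2\|x-T(t)y\|$ for $x,y\in C$ and $b,t\in\mathbb S$.

(F3) A continuous positive definite function on $\mathbb G$ is the Fourier transform of a finite positive measure on $\Xi\cup\{0\}$ (Bochner, Herglotz).

(F4) There is an absolute constant $c_0$ with $2\big|\sum_{j=1}^Jj^{-1}\sin j\xi\big|\le c_0$ for all $J$ and $\xi$.

## 3. The Proposed Method

**Algorithm 3.1.**

*Step 0.* Choose $x_0\in C$ and Borel probability measures $\mu_n$ on $\mathbb S$. Put $n=0$.

*Step 1.* Compute
$$x_{n+1}=\int T(s)x_n\,d\mu_n(s).\tag{3.1}$$
Increase $n$ by one and repeat Step 1.

Put $\kappa_n=(\mu_n\otimes\mu_n)\{s\ne t\}$. We consider the following conditions.

(a) There are $\alpha,\beta>0$ with $(\mu_n\otimes\mu_n)\{|s-t|\ge\alpha\}\ge\beta\kappa_n$ for all $n$.

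(b) $\mathbb S=[0,\infty)$, and all $\mu_n$ are supported in one bounded interval.

(c) $\sum_n\iint\min\{|s-t|^2,1\}\,d\mu_n(s)\,d\mu_n(t)=\infty$.

(d) Every reversible point $k$ with $\sum_n\mathrm{Var}_nT(\cdot)k<\infty$ belongs to $\mathrm{Fix}(\Gamma)$.

**Remark 3.1.** Iteration (1.1) is obtained when $\mu_n$ has mass $1-\delta_n$ at $0$ and mass $\delta_n$ at $r_n$. Then (a) holds if $\inf_n r_n>0$, and (b) holds if $\sup_n r_n<\infty$. In discrete time, (a) always holds.

Call $\{a_n\}\subset C$ *nearly periodic* if $\|T(b_n)a_n-a_n\|\to0$ for some $b_n\in\mathbb S$ with $\inf_nb_n>0$. We begin with the demiclosedness principle.

**Lemma 3.1.** *If $\{a_n\}$ is nearly periodic and $a_n\rightharpoonup w$, then $w$ is reversible about every $p\in\mathrm{Fix}(\Gamma)$, and $T(t)a_n\rightharpoonup T(t)w$ for every $t\in\mathbb S$.*

*Proof.* Since $\|T(jb)x-x\|\le j\|T(b)x-x\|$, we may replace $b_n$ by slowly growing multiples and assume that $b_n\to\infty$. Put
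$$\rho_n=\|T(b_n)a_n-a_n\|,\qquad u_n(t)=T(b_n+t)a_n\quad(t\ge-b_n).$$
Then $\|u_n(t+b_n)-u_n(t)\|\le\rho_n$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $w(t)\in C$ be the weak limit of $u_n(t)$ along $\mathcal U$. Thus $w(0)=w$. Translate so that $p=0$, and put $R=\sup_n\|a_n\|$.

The functions $t\mapsto\|u_n(t)\|$ and $t\mapsto\|u_n(t+\tau)-u_n(t)\|$ are nonincreasing, and lose at most $2\rho_n$ over an interval of length $b_n$. Hence $\lim_{\mathcal U}\langle u_n(s),u_n(t)\rangle$ depends only on $s-t$. Passing to the limit in $\|T(h)y-u_n(t+h)\|^2\le\|y-u_n(t)\|^2$, we obtain
$$\|T(h)y\|^2-2\langle T(h)y,w(t+h)\rangle\le\|y\|^2-2\langle y,w(t)\rangle\qquad(y\in C,\ h\in\mathbb S).\tag{3.2}$$
For fixed $t,b\in\mathbb G$, apply (F3) to the positive definite sequence $j\mapsto\lim_{\mathcal U}\langle u_n(t+jb),u_n(t)\rangle$. Its measure has mass at most $R^2$. By (F4) and weak lower semicontinuity of the norm,
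$$\Big\|\sum_{j=1}^J\frac{w(t+jb)-w(t-jb)}{j}\Big\|\le c_0R.\tag{3.3}$$

Fix $s<t$ and $\tau$ in $\mathbb G$, and take $n$ so large that $-b_n\le s<t\le s+b_n$. Define
$$\varphi(j)=\langle u_n(s),w(s+\tau+jb_n)\rangle\qquad(j\in\mathbb Z).$$
Use (3.2), first with $y=u_n(s)$ and $h=b_n$, and then with $y=u_n(t)$ and $h=s+b_n-t$. In both cases $T(h)y=u_n(s+b_n)$ is within $\rho_n$ of $u_n(s)$, and $\|y\|^2-\|T(h)y\|^2\le2R\rho_n$. We get
$$\varphi(j+1)\ge\varphi(j)-2R\rho_n,\qquad\langle u_n(t),w(t+\tau)\rangle\le\varphi(1)+2R\rho_n.$$
The first inequality gives $\varphi(j)-\varphi(-j)\ge\varphi(1)-\varphi(0)-4jR\rho_n$ for $j\ge1$. Divide by $j$, sum, and use (3.3). Together with the second inequality, this yields
$$\langle u_n(t),w(t+\tau)\rangle-\langle u_n(s),w(s+\tau)\rangle\le\frac{c_0R^2+4JR\rho_n}{\sum_{j=1}^J1/j}+2R\rho_n.$$
Taking the limit along $\mathcal U$ and then letting $J\to\infty$, we find
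$$\langle w(t),w(t+\tau)\rangle\le\langle w(s),w(s+\tau)\rangle.\tag{3.4}$$

Now (3.2) with $y=w(s)$, and (3.4) with $\tau=0$, give
$$\|T(t-s)w(s)-w(t)\|^2\le\|w(t)\|^2-\|w(s)\|^2\le0.$$
So $w(\cdot)$ is an orbit of constant norm. Nonexpansiveness then gives the reverse of (3.4), and $w$ is reversible about $0$. Finally, $T(t)a_n-u_n(t)\to0$ and $w(t)=T(t)w$ for $t\in\mathbb S$. As $\mathcal U$ is arbitrary, the last assertion follows. □

We shall also need a perturbed form of (3.1). Call $\{a_n\}\subset C$ an *approximate solution* if there are bounded continuous maps $a_n(\cdot):\mathbb S\to C$ and $\theta_n:\mathbb S\to[0,\infty)$ such that $a_n(0)=a_n$, $a_{n+1}=E_na_n(\cdot)$, $\sum_nE_n\theta_n<\infty$, and
$$\|a_n(s)-T(s)y\|^2\le\|a_n-y\|^2+\theta_n(s)\qquad(y\in C,\ s\in\mathbb S).\tag{3.5}$$
The sequence (3.1) is one, with $\theta_n=0$. Put $V_n=\mathrm{Var}_na_n(\cdot)$. For $p\in\mathrm{Fix}(\Gamma)$, (F1) gives
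$$\|a_{n+1}-p\|^2+V_n\le\|a_n-p\|^2+E_n\theta_n.$$
Consequently $\lim_n\|a_n-p\|$ exists, and
$$\eta_m:=\sum_{n\ge m}(V_n+E_n\theta_n)\longrightarrow0.\tag{3.6}$$

The next lemma compares the iteration with an orbit at a random time, in the spirit of Chernoff's $\sqrt n$ estimate [10].

**Lemma 3.2.** *Let $\{a_n\}$ be an approximate solution, and fix $m$ and $y\in C$. Let $s_n$ be independent random variables with laws $\mu_n$. For $n\ge m$, put $S_n=s_m+\dots+s_{n-1}$ and*
$$\Delta_n=\mathbb E\|a_n-T(S_n)y\|^2,\qquad y_n(s)=\mathbb E\,T(S_n+s)y,\qquad Z_n=\mathrm{Var}_ny_n(\cdot).$$
*Then $\Delta_{n+1}\le\Delta_n+E_n\theta_n-V_n+2\sqrt{V_nZ_n}$.*

*Proof.* By (3.5), $\mathbb E\|a_n(s_n)-T(S_{n+1})y\|^2\le\Delta_n+E_n\theta_n$. Expanding around $a_{n+1}$ and conditioning on $s_n$, we see that the left side equals
$$\Delta_{n+1}+V_n-2E_n\langle a_n(\cdot)-a_{n+1},\,y_n(\cdot)-E_ny_n(\cdot)\rangle .$$
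The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 3.3.** *Under (d), every nearly periodic approximate solution converges weakly to a point of $\mathrm{Fix}(\Gamma)$.*

*Proof.* Let $w$ be a weak cluster point of $\{a_n\}$. Place the origin at the projection of $w$ onto $\mathrm{Fix}(\Gamma)$, so that $\langle w,k\rangle\le0$ for all $k\in\mathrm{Fix}(\Gamma)$. By Lemma 2.1, it suffices to prove that $w=0$.

By Lemma 3.1, $w$ is reversible about $0$. Take $U$ and $K$ from Lemma 2.3, fix $m$, and put
$$M_n=\int U(s)\,d\mu_n(s),\qquad Q_m=I,\qquad Q_{n+1}=M_nQ_n.$$
In Lemma 3.2 with $y=w$, we have $y_n(s)=U(s)Q_nw$. Therefore
$$Z_n=\|Q_nw\|^2-\|Q_{n+1}w\|^2,\qquad\sum_{n\ge m}Z_n\le\|w\|^2.$$

The positive operators $Q_l^*Q_l$ decrease with $l$, so $Q_l^*Q_lw$ converges strongly to some $k$. These vectors are averages of points $w(t)$, so $k\in K$. For $l\ge n$, the vector $Q_l^*Q_lw$ is the image of $Q_nw$ under a linear contraction commuting with $U$. By (F1), $\mathrm{Var}_nT(\cdot)k\le Z_n$ for $n\ge m$. Condition (d) now gives $k\in\mathrm{Fix}(\Gamma)$, and hence
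$$\lim_n\|Q_nw\|^2=\langle k,w\rangle\le0.$$

Let $R=\lim_n\|a_n\|$. We have shown that
$$\Delta_n=\|a_n\|^2+\|w\|^2-2\langle a_n,Q_nw\rangle\longrightarrow R^2+\|w\|^2.$$
Summing the inequality of Lemma 3.2, we obtain
$$R^2+\|w\|^2\le\|a_m-w\|^2+\eta_m+2\|w\|\sqrt{\eta_m}.$$
Along a subsequence with $a_m\rightharpoonup w$, the right side tends to $R^2-\|w\|^2$. Thus $w=0$. □

**Lemma 3.4.** *Under (a) and (c), the sequence (3.1) is nearly periodic.*

*Proof.* Put $e_n(s)=\|T(s)x_n-x_{n+1}\|$, so that $E_ne_n^2=V_n$. We claim that $e_n(s)\le2\sqrt{\kappa_nV_n}$ for some $s$. This is clear if $\kappa_n\ge1/2$. Otherwise $\mu_n$ has an atom $s$ of mass $q\ge1-\kappa_n>1/2$, and
$$q\,e_n(s)\le\int_{t\ne s}e_n(t)\,d\mu_n(t)\le\sqrt{\kappa_nV_n}.$$
The claim and (F2) give, for every $b\in\mathbb S$,
$$\|T(b)x_{n+1}-x_{n+1}\|\le\|T(b)x_n-x_n\|+4\sqrt{\kappa_nV_n}.\tag{3.7}$$

By (c), $\sum_n\kappa_n=\infty$. For large $n$, let $m$ be the largest index with $\sum_{i=m}^{n-1}\kappa_i\ge1$. Then $m\to\infty$ as $n\to\infty$. Some $i\in[m,n)$ satisfies $\kappa_i>0$ and $V_i\le\eta_m\kappa_i$. By (a), there are $s,t$ with $b:=t-s\ge\alpha$ and $e_i(s)^2+e_i(t)^2\le2\eta_m/\beta$. Hence
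$$\|T(b)x_{i+1}-x_{i+1}\|\le e_i(s)+e_i(t)\le2\sqrt{\eta_m/\beta}.$$
Since $\sum_{i<l<n}\kappa_l<1$, inequality (3.7) gives $\|T(b)x_n-x_n\|\le2\sqrt{\eta_m/\beta}+4\sqrt{\eta_m}$, which tends to zero. □

Under (b), we shall prove near periodicity for a moving average of $\{x_n\}$ instead. **For the rest of this section, assume (b) and (c).** After rescaling time, all $\mu_n$ are supported in $[0,\log(3/2)]\subset[0,1/2]$, and their variances $\nu_n$ satisfy $\sum_n\nu_n=\infty$. Intersect $C$ with a closed ball that contains $x_0$ and is centered at a point $p_0\in\mathrm{Fix}(\Gamma)$. The intersection is invariant, so we may assume that $C$ has finite diameter $D$. These reductions preserve (d). Let $B$ be the generator, from Lemma 2.2, of the resulting semigroup.

Call $(x,z,\sigma)\in C\times C\times\mathbb R$ *admissible* if
$$\|y-x\|^2-\|y-z\|^2-\sigma\le2\langle y^*,y-z\rangle\qquad\text{whenever }y^*\in By.\tag{3.8}$$
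With a triple we associate
$$\Lambda=\sigma+\|x-z\|^2,\qquad\varepsilon=\sigma-\|x-z\|^2.$$
Then (3.8) reads $2\langle y-z,z-x-y^*\rangle\le\varepsilon$. It says that $z-x$ lies in the $\varepsilon/2$-enlargement [9] of $B$ at $z$. We let a triple evolve from time zero by
$$x(t)=T(t)x,\qquad z'(t)=x(t)-z(t),\qquad\sigma'(t)=-\varepsilon(t).\tag{3.9}$$
The point $z(t)$ is an average of $z$ and the points $x(s)$, $s\le t$, so it stays in $C$.

**Lemma 3.5.** *If the initial triple is admissible, then the following hold for $0\le s\le t$.*

(i) *The triple $(x(t),z(t),\sigma(t))$ is admissible.*

(ii) *For every $y\in C$, $\|z(t)-T(t-s)y\|^2+\sigma(t)\le\|z(s)-y\|^2+\sigma(s)$. Moreover, $\sigma$ and $\Lambda$ are nonincreasing, and $\varepsilon\ge0$.*

(iii) $\|z(t)-z(s)\|^2\le\|x(t)-x(s)\|^2+(e^{t-s}-1)(\Lambda(s)-\Lambda(t))$.

*Proof.* The function $q_t(y)=\|y-z(t)\|^2+\sigma(t)$ satisfies
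$$\partial_tq_t(y)=\|y-x(t)\|^2-q_t(y).\tag{3.10}$$
Fix $y^*\in By$, and let $\Theta(t)$ be the left side of (3.8) minus the right side, at time $t$. By (2.1), (3.9), and (3.10), $\Theta(t)-\Theta(s)\le-\int_s^t\Theta$. Since $\Theta$ is continuous and $\Theta(0)\le0$, it cannot become positive. This proves (i).

For $y\in\mathrm{dom}\,B$ and $y(t)=T(t-s)y$, assertion (i) gives, almost everywhere,
$$\frac d{dt}q_t(y(t))=\|y(t)-x(t)\|^2-q_t(y(t))+2\langle y'(t),y(t)-z(t)\rangle\le0.$$
By density, the inequality in (ii) holds for all $y\in C$. The choices $y=z(s)$ and $y=x(s)$ show that $\sigma$ and $\Lambda$ are nonincreasing. Hence $\varepsilon=-\sigma'\ge0$.

By (i), it suffices to prove (iii) on an interval $[0,r]$. Put
$$\lambda=1-e^{-r},\qquad d(h)=\|x(r)-x(r-h)\|^2,\qquad \mathcal I=2\int_0^r\sinh(r-h)\,d(h)\,dh.$$
Nonexpansiveness gives $\|x(s)-x(t)\|^2\ge d(|s-t|)$ for $s,t\in[0,r]$. Let $f(s)=q_0(x(s))$. Solving (3.10), we find
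$$f(s)=e^s\Lambda(s)-\int_0^se^{s-h}\|x(s)-x(s-h)\|^2dh\le e^s\Lambda(s)-\int_0^se^{s-h}d(h)\,dh,\tag{3.11}$$
with equality for $s=0$ and $s=r$. We also have
$$Y:=z(r)-z(0)=\int_0^re^{s-r}(x(s)-z(0))\,ds$$
and
$$2\langle x(s)-z(0),x(t)-z(0)\rangle=f(s)+f(t)-2\sigma(0)-\|x(s)-x(t)\|^2.$$
Using (3.11) and $\Lambda(s)\le\Lambda(0)\le2\sigma(0)$, we obtain
$$\begin{aligned}2\|Y\|^2&=2\lambda\int_0^re^{s-r}f(s)\,ds-2\lambda^2\sigma(0)-\int_0^r\!\!\int_0^re^{s+t-2r}\|x(s)-x(t)\|^2\,ds\,dt\\&\le\big(\lambda(e^r-e^{-r})-\lambda^2\big)\Lambda(0)-(\lambda e^{-r}+e^{-2r})\int_0^r(e^{2r-h}-e^h)\,d(h)\,dh\\&=\lambda(e^r-1)\Lambda(0)-\mathcal I.\end{aligned}$$
Similarly, for $v=x(r)-x(0)$,
$$\begin{aligned}2\langle Y,v\rangle&=\lambda(f(r)-f(0))+\int_0^re^{s-r}\big(\|x(s)-x(0)\|^2-d(r-s)\big)\,ds\\&\ge\lambda(e^r\Lambda(r)-\Lambda(0))-\int_0^r(\lambda e^{r-h}+e^{-h}-e^{h-r})\,d(h)\,dh\\&=\lambda(e^r\Lambda(r)-\Lambda(0))-\mathcal I.\end{aligned}$$
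The same integral $\mathcal I$ occurs in both estimates. Subtraction gives
$$2\|Y\|^2-2\langle Y,v\rangle\le(e^r-1)(\Lambda(0)-\Lambda(r)).$$
Since $2\langle Y,v\rangle\le\|Y\|^2+\|v\|^2$, assertion (iii) follows. □

We now define the moving average. Put $z_0=p_0$ and $\sigma_0=D^2$. The triple $(x_0,z_0,\sigma_0)$ is admissible because $0\in Bp_0$. Given $(x_n,z_n,\sigma_n)$, let $(x_n(\cdot),z_n(\cdot),\sigma_n(\cdot))$ be its evolution (3.9), and put
$$V_n=\mathrm{Var}_nx_n(\cdot),\qquad W_n=\mathrm{Var}_nz_n(\cdot),$$
$$z_{n+1}=E_nz_n(\cdot),\qquad\sigma_{n+1}=E_n\sigma_n(\cdot)+W_n-V_n.$$
Integrating (3.8) and using (F1) shows that all these triples are admissible. In particular, $\sigma_n,\Lambda_n\ge0$.

**Lemma 3.6.** *Under (b) and (c), $\{z_n\}$ is a nearly periodic approximate solution, with $\theta_n(s)=\sigma_n-\sigma_n(s)$.*

*Proof.* Put $G_n=\Lambda_n-E_n\Lambda_n(\cdot)\ge0$. On the support of $\mu_n\otimes\mu_n$ we have $e^{|t-s|}-1\le1/2$. By Lemma 3.5(iii) and (F1),
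$$W_n-V_n\le\frac14\iint|\Lambda_n(s)-\Lambda_n(t)|\,d\mu_n(s)\,d\mu_n(t)\le\frac{G_n}2.$$
Convexity of the squared norm then gives
$$\Lambda_{n+1}\le E_n\Lambda_n(\cdot)+W_n-V_n\le\Lambda_n-\frac{G_n}2.$$
Hence $\sum_nG_n<\infty$. Since $\sum_nV_n<\infty$, also $\sum_nW_n<\infty$. From $\sigma_{n+1}=\sigma_n-E_n\theta_n+W_n-V_n$ we deduce that $\sum_nE_n\theta_n<\infty$ and that $\sigma_n$ converges. By Lemma 3.5(ii), $\{z_n\}$ is an approximate solution. Below, $\eta_m=\sum_{n\ge m}(W_n+E_n\theta_n)$.

The sequence $\varepsilon_n=2\sigma_n-\Lambda_n$ converges. For $s\le1/2$,
$$\theta_n(s)=\int_0^s\varepsilon_n(t)\,dt\ge s(\varepsilon_n-2\theta_n(s)),$$
so $s\varepsilon_n\le2\theta_n(s)$. As $\sum_n\int s\,d\mu_n\ge\sum_n\nu_n=\infty$, it follows that $\varepsilon_n\to0$.

Fix $\tau>0$. For large $n$, let $m$ be the largest index with $\sum_{i=m}^{n-1}\nu_i\ge\tau$, and put $\gamma=\eta_m/\tau$. Then $m\to\infty$ and $\gamma\to0$ as $n\to\infty$. Some $i\in[m,n)$ satisfies $\nu_i>0$ and $W_i+E_i\theta_i\le\gamma\nu_i$. With $e(s)=\|z_i(s)-z_{i+1}\|$, this means
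$$\iint\big(e(s)^2+e(t)^2+\theta_i(s)+\theta_i(t)-\gamma|s-t|^2\big)\,d\mu_i(s)\,d\mu_i(t)\le0.$$
The integrand is nonnegative on the diagonal, whose complement has positive measure. So there are $s<t$ in the support of $\mu_i$ with $e(s)^2+e(t)^2+\theta_i(t)\le\gamma r^2$, where $r=t-s\leq 1/2$. By Lemma 3.5(ii), for all $y\in C$,
$$\begin{aligned}\|z_{i+1}-T(r)y\|^2&\le\|z_{i+1}-y\|^2+2D(e(s)+e(t))+\theta_i(t)\\&\le\|z_{i+1}-y\|^2+(4D\sqrt\gamma+\gamma)r.\end{aligned}$$
Iterating from $y=z_{i+1}$, we obtain a multiple $b\in[1,2]$ of $r$ with
$$\|T(b)z_{i+1}-z_{i+1}\|^2\le8D\sqrt\gamma+2\gamma.\tag{3.12}$$

It remains to carry this period from index $i+1$ to index $n$. Let
$$k=(I+B)^{-1}(2z_{i+1}-x_{i+1}),\qquad k^*=2z_{i+1}-x_{i+1}-k\in Bk.$$
Then $\|k^*\|\le2D$, and admissibility gives $2\|k-z_{i+1}\|^2\le\varepsilon_{i+1}$. Apply Lemma 3.2 to $\{z_l\}$, starting at index $i+1$, with $y=k$. The orbit of $k$ is $2D$-Lipschitz, so $Z_l\le4D^2\nu_l$. Moreover, $-W_l+2\sqrt{W_lZ_l}\le Z_l$ and $\sum_{i<l<n}\nu_l<\tau$. Therefore some $h\ge0$ satisfies
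$$\|z_n-T(h)k\|^2\le\varepsilon_{i+1}/2+\eta_m+4D^2\tau.$$
Combining this with (3.12) and (F2), we get
$$\limsup_n\,\inf_{b\ge1}\|T(b)z_n-z_n\|\le4D\sqrt\tau.$$
Since $\tau$ is arbitrary, $\{z_n\}$ is nearly periodic. □

## 4. Convergence Analysis

We first treat a given semigroup with given measures. The exact criteria follow from this result.

**Theorem 4.1.** *Let Assumption 2.1, conditions (c) and (d), and at least one of (a) and (b) hold. Then the sequence generated by Algorithm 3.1 converges weakly to a point of $\mathrm{Fix}(\Gamma)$.*

*Proof.* Under (a), this follows from Lemmas 3.3 and 3.4.

Assume (b), and keep the reductions and notation of Section 3. By Lemmas 3.6, 3.3, and 3.1, there is $p\in\mathrm{Fix}(\Gamma)$ such that $T(t)z_n\rightharpoonup p$ for every $t\ge0$. Take $p=0$, so that all points of $C$ have norm at most $D$. We shall prove that
$$\limsup_n\langle x_n,y\rangle\le0\qquad\text{for all }y\in\mathrm{dom}\,B.\tag{4.1}$$
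Since $\mathrm{dom}\,B$ is dense in $C$, every weak cluster point $w$ of $\{x_n\}$ then satisfies $\langle w,w\rangle\le0$, and the theorem follows.

Put $g_n(t)=\|x_n\|^2-\|x_n(t)\|^2+\theta_n(t)$. This function is nonnegative and nondecreasing, and
$$\sum_nE_ng_n\le\|x_0\|^2+\sum_nE_n\theta_n<\infty.$$
Let $y^*\in By$ and $M=D\|y^*\|+D^2$. From (2.1) and $\|z_n'(t)\|\le D$ we obtain
$$\langle x_n(t)-x_n,y\rangle\ge-Mt-g_n(t),\tag{4.2}$$
$$\langle z_n'(t),y\rangle\ge\langle x_n-z_n,y\rangle-Mt-g_n(t).\tag{4.3}$$

Suppose that $\langle x_m,y\rangle\ge4c>0$ for infinitely many $m$, and put $h=c/M$. For such an $m$, let $N\ge m$ be the first index with $\sum_{n=m}^N\int s\,d\mu_n>h$. If $m$ is large, then integrating and summing (4.2), and using $z_n\rightharpoonup0$, gives $\langle x_n-z_n,y\rangle\ge2c$ for $m\le n\le N$. For these $n$, (4.3) yields
$$\langle z_n(s)-z_n,y\rangle\ge s(c-g_n(s))\qquad(0\le s\le h).\tag{4.4}$$

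By (3.5), $\|z_n(h)-T(h)z_n\|^2\le\theta_n(h)$. Thus, for $s>h$,
$$h(c-g_n(s))\le\langle z_n(h)-z_n,y\rangle\le\langle T(h)z_n-z_n,y\rangle+D\sqrt{g_n(s)}.$$
The inner product on the right tends to zero. So, for large $m$, we have $g_n(s)\ge c'$ whenever $s>h$ and $m\le n\le N$, where $c'>0$ depends only on $c,h,D$.

We always have $\langle z_n(s)-z_n,y\rangle\ge-D^2$. Together with (4.4), this gives a constant $M'$, independent of $m$, such that
$$\langle z_n(s)-z_n,y\rangle\ge cs-M'g_n(s)\qquad(0\le s\le1/2,\ m\le n\le N).$$
Integrating and summing, we arrive at
$$\langle z_{N+1}-z_m,y\rangle\ge ch-M'\sum_{n\ge m}E_ng_n.$$
This contradicts $z_n\rightharpoonup0$, and (4.1) is proved. □

Call $\{\mu_n\}$ *universal* if, for all $H,C,\Gamma$ satisfying Assumption 2.1, every index $m$, and every $x_m\in C$, the sequence defined by (3.1) for $n\ge m$ converges weakly to a point of $\mathrm{Fix}(\Gamma)$.

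**Theorem 4.2.** *Let $\{\mu_n\}$ satisfy (a) or (b). Then $\{\mu_n\}$ is universal if and only if*
$$\sum_n\big(1-|\hat\mu_n(\xi)|^2\big)=\infty\qquad\text{for every }\xi\in\Xi.\tag{4.5}$$

*Proof.* Suppose that the series converges for some $\xi\in\Xi$. Then $\prod_{n\ge m}|\hat\mu_n(\xi)|>0$ for large $m$. The rotations $T(t)x=e^{i\xi t}x$ of $\mathbb C$ have $0$ as their only common fixed point, and (3.1) reads $x_{n+1}=\hat\mu_n(\xi)x_n$. Starting from $x_m=1$, this sequence does not tend to $0$.

Conversely, assume (4.5). Since
$$1-|\hat\mu_n(1)|^2=\iint(1-\cos(s-t))\,d\mu_n\,d\mu_n\le2\iint\min\{|s-t|^2,1\}\,d\mu_n\,d\mu_n,$$
condition (c) holds. Let $k$ be reversible about $p$, with curve $k(\cdot)$. By (F3), $\langle k(t)-p,k-p\rangle=\int e^{i\xi t}\,d\omega(\xi)$ for a finite positive measure $\omega$ on $\Xi\cup\{0\}$. Then
$$\sum_n\mathrm{Var}_nT(\cdot)k=\int\sum_n\big(1-|\hat\mu_n(\xi)|^2\big)\,d\omega(\xi).$$
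If this is finite, (4.5) forces $\omega(\Xi)=0$, so $k(\cdot)$ is constant. Thus (d) holds, and Theorem 4.1 applies from every starting index. □

Remark 3.1 gives two special cases.

**Corollary 4.1.** *Let $\mathbb S=[0,\infty)$, let $\delta_n\in[0,1]$ and $r_n\geq 0$, and suppose that $\inf_nr_n>0$ or $\sup_nr_n<\infty$. Iteration (1.1) converges weakly to a common fixed point, for every semigroup satisfying Assumption 2.1 and from every starting index and point, if and only if (1.2) holds.*

**Corollary 4.2.** *Let $P_n(\zeta)=\sum_{k\ge0}c_{n,k}\zeta^k$, where $c_{n,k}\ge0$ and $P_n(1)=1$. The following are equivalent.*

(i) *For every nonexpansive self-mapping $T$ of a closed convex subset of a real Hilbert space with $\mathrm{Fix}(T)\neq\emptyset$, the iteration $x_{n+1}=\sum_kc_{n,k}T^kx_n$ converges weakly to a fixed point from every starting index and point.*

(ii) *$\sum_n(1-|P_n(\zeta)|^2)=\infty$ whenever $|\zeta|=1$ and $\zeta\ne1$.*

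For $P_n(\zeta)=1-\delta_n+\delta_n\zeta$, condition (ii) is Reich's condition. Already in that case, weak convergence cannot be improved to strong convergence [12].

Finally, we fix the semigroup and vary the parameters. A point $x$ is *recurrent* if $T(t_j)x\to x$ in norm for some $t_j\to\infty$.

**Theorem 4.3.** *Under Assumption 2.1, the following are equivalent.*

(i) *Every recurrent point belongs to $\mathrm{Fix}(\Gamma)$.*

(ii) *For every $x_0\in C$, all $r_n\in\mathbb S$ with $r_n\to\infty$, and all $\delta_n\in[0,1]$ with $\sum_n\delta_n(1-\delta_n)=\infty$, iteration (1.1) converges weakly to a point of $\mathrm{Fix}(\Gamma)$.*

*Proof.* For the parameters in (ii), conditions (a) and (c) hold, and
$$\mathrm{Var}_nT(\cdot)k=\delta_n(1-\delta_n)\|T(r_n)k-k\|^2.$$
If these numbers are summable, then $k$ is recurrent. So (i) implies (d), and Theorem 4.1 gives (ii).

Conversely, let $x$ be recurrent with $\rho=\mathrm{dist}(x,\mathrm{Fix}(\Gamma))>0$. Choose $r_n\to\infty$ with $\sum_n\|T(r_n)x-x\|\le\rho$, and take $x_0=x$ and $\delta_n=1/2$. Then
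$$\|x_{n+1}-x\|\le\|x_n-x\|+\tfrac12\|T(r_n)x-x\|.$$
Hence $\|x_n-x\|\le\rho/2$ for all $n$, and no weak cluster point lies in $\mathrm{Fix}(\Gamma)$. □

Every u.a.r. semigroup satisfies (i). So do the translations on $L^2(\mathbb R)$, although none of their nonzero orbits is asymptotically regular.

**Remark 4.1.** The necessity part of Theorem 4.2 uses neither (a) nor (b). We have not proved sufficiency when both fail.

## 5. Examples

In this section $\mathbb S=[0,\infty)$, $\delta_n=1/2$, and $n\geq1$.

**Example 5.1.** Corollary 4.1 decides universality for the following times.

*Case 1.* The times $r_n=n^\theta$ are universal exactly when $\theta\ge-1/2$ and $\theta$ is not an integer. For $\theta<0$, condition (1.2) reduces to $\sum_nn^{2\theta}=\infty$. For nonnegative integers $\theta$, it fails at $\xi=2\pi$. For the other positive $\theta$, it follows from the uniform distribution of $\xi n^\theta$ modulo $2\pi$ [14].

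*Case 2.* If $r_n\to r\in(0,\infty)$, only the frequencies $\xi\in(2\pi/r)\mathbb Z$ matter. The times are universal exactly when $\sum_n(r_n-r)^2=\infty$.

*Case 3.* Let $r_n$ take finitely many positive values, in an arbitrary order. The times are universal exactly when two of the values taken infinitely often have an irrational ratio. This is a nonlinear statement about unrestricted products, of the kind proved for linear operators by Amemiya and Andô [3].

**Example 5.2.** Consider a solvable split equality problem: find $x\in C_1$ and $y\in C_2$ with $A_1x=A_2y$, where $C_i\subset H_i$ are closed convex sets and $A_i:H_i\to H_3$ are bounded linear operators between real Hilbert spaces. With $N_{C_i}$ denoting the normal cones, the operator
$$(x,y,u)\mapsto\big(N_{C_1}(x)+A_1^*u,\ N_{C_2}(y)-A_2^*u,\ A_2y-A_1x\big)$$
is maximal monotone. It generates a nonexpansive semigroup on $C_1\times C_2\times H_3$, and the first two components of its common fixed points are exactly the solutions.

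This semigroup need not be u.a.r. For $C_1=C_2=H_3=\mathbb R$ and the operators $A_1x=2x$, $A_2y=5y$ used in [5], it is a rotation of $\mathbb R^3$ with angular speed $\sqrt{29}$. With $r_n=2\pi n/\sqrt{29}\to\infty$, iteration (1.1) never moves. In contrast, by Example 5.1, each of the choices $r_n=\sqrt n$ and $r_n=1/\sqrt n$ gives weak convergence of the first two components to a solution, for every solvable split equality problem and with no knowledge of $\|A_1\|$ or $\|A_2\|$.

## References

[1] S. Akiyama, T. Suzuki, Browder's convergence for one-parameter nonexpansive semigroups, Canad. Math. Bull. 55 (2012), 15-25.

[2] A. Aleyner, Y. Censor, Best approximation to common fixed points of a semigroup of nonexpansive operators, J. Nonlinear Convex Anal. 6 (2005), 137-151.

[3] I. Amemiya, T. Andô, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239-244.

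[4] S. Atsushiba, W. Takahashi, Approximating common fixed points of nonexpansive semigroups by the Mann iteration process, Ann. Univ. Mariae Curie-Skłodowska Sect. A 51 (1997), 1-16.

[5] A. Bnouhachem, A self-adaptive iterative method for a split equality problem, Appl. Set-Valued Anal. Optim. 6 (2024), 217-231.

[6] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

[7] F.E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, Bull. Amer. Math. Soc. 74 (1968), 660-665.

[8] R.E. Bruck, On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set, Israel J. Math. 29 (1978), 1-16.

[9] R.S. Burachik, A.N. Iusem, B.F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, Set-Valued Anal. 5 (1997), 159-180.

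[10] P.R. Chernoff, Note on product formulas for operator semigroups, J. Funct. Anal. 2 (1968), 238-242.

[11] C.M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, J. Funct. Anal. 13 (1973), 97-106.

[12] A. Genel, J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81-86.

[13] Y. Kōmura, Differentiability of nonlinear semigroups, J. Math. Soc. Japan 21 (1969), 375-402.

[14] L. Kuipers, H. Niederreiter, Uniform Distribution of Sequences, Wiley, New York, 1974.

[15] A. Latif, M. Eslamian, Split equality problem with equilibrium problem, variational inequality problem, and fixed point problem of nonexpansive semigroups, J. Nonlinear Sci. Appl. 10 (2017), 3217-3230.

[16] G. López Acedo, T. Suzuki, Browder's convergence for uniformly asymptotically regular nonexpansive semigroups in Hilbert spaces, Fixed Point Theory Appl. 2010 (2010), 418030.

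[17] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953), 506-510.

[18] A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, Nonlinear Anal. 79 (2013), 117-121.

[19] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591-597.

[20] S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 67 (1979), 274-276.

[21] T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, J. Math. Anal. Appl. 305 (2005), 227-239.

[22] T. Suzuki, The set of common fixed points of a one-parameter continuous semigroup of mappings is $F(T(1))\cap F(T(\sqrt2))$, Proc. Amer. Math. Soc. 134 (2006), 673-681.
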